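# Exact p-Values for Differentially Private Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lee and Kifer calibrated the chi-squared and likelihood ratio tests of independence for a table released with Laplace noise. Their guarantee is a limit theorem, for a fixed table shape, fixed positive cell probabilities and noise of order $\sqrt n$. From the same released table we construct a randomized $p$-value that is *exactly* uniform under the null hypothesis, for every sample size, table shape and privacy level. Like the randomized Fisher test, it is exact conditionally on the true margins, although it never sees them. At any conventional level it reaches the same decision as the asymptotic test except with probability $O(n^{-1/2}\log^2 n)$, under the null and under alternatives. We prove that this rate is optimal up to the logarithms. The two tests remain equivalent for tables whose size grows like a small power of $n$, and for fixed tables whenever $n\epsilon\to\infty$.

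## 1 Introduction

A common way to publish a contingency table under differential privacy (Dwork et al., 2006) is to add independent noise to every cell. An analyst who wants to test independence then has only the noisy table. The null distribution of a test statistic depends on the unknown row and column probabilities, and the noise obstructs both classical ways of removing them.

**Example 1 (Estimating the margins).** Wang, Lee and Kifer (2015) derive the limiting law of the noisy test statistics and substitute estimated margins into it. Their main theorem implies that the resulting $p$-value is uniform in the limit. It says nothing about a given $n$, and it is not uniform over the null hypothesis. However large $n$ is, a sufficiently rare row has a negative noisy total about half of the time, and the estimated law is then undefined.

**Example 2 (Conditioning on the margins).** Given its margins, a table has a known null distribution. After randomization this yields a $p$-value that is uniform for every $n$ (Tocher, 1950). But the true margins are confidential, which is why Wang, Lee and Kifer use this approach only as an experimental testbed.

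We show that the guarantee of Example 2 can be obtained from the data of Example 1, with no further privacy cost and no asymptotic loss of power. Theorem 1 constructs the exact $p$-value and bounds its disagreement with the plug-in $p$-value. Theorem 2 shows that the bound is nearly optimal. Theorem 3 covers every privacy level at which consistent testing is possible.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 contains the results and the algorithm, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries and Notations

Tables have $r\ge2$ rows, $c\ge2$ columns and $d=rc$ cells, and $\nu=(r-1)(c-1)$. A cell is indexed by a pair $ij$ or by one letter $k$, and $e_k$ is a unit vector. A bullet denotes summation, as in $T_{i\bullet}=\sum_jT_{ij}$. The true table is $T$ and the released table is $Y=T+V$.

### 2.1 Review of Hypothesis Testing

Let $T\sim\text{Multinomial}(n,\theta)$. The null hypothesis is $\theta_{ij}=\theta_{i\bullet}\theta_{\bullet j}$. Under it, $T$ is *hypergeometric* given its margins: a table $t$ with those margins has probability proportional to $1/\prod_kt_k!$. The same is true under the null hypothesis of equal sample proportions, where the row totals are fixed.

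**Definition 1 (Exact $p$-value).** A randomized function $P^*$ of $Y$ is *exact* if it is uniform on $[0,1]$ whenever $T$ is hypergeometric, whatever its margins.

An exact $p$-value is therefore uniform under every null distribution in both problems, including those with cells of probability zero.

**Definition 2 (Plug-in $p$-value; Wang, Lee and Kifer, 2015).** Put $E_{ij}=Y_{i\bullet}Y_{\bullet j}/Y_{\bullet\bullet}$, $\hat\theta=E/Y_{\bullet\bullet}$, and
$$\chi^2=\sum_k(Y_k-E_k)^2/E_k,\qquad LR=2\sum_kY_k\log(Y_k/E_k).$$
Let $X$ be the sum of a $N(0,\operatorname{diag}\hat\theta-\hat\theta\hat\theta^\top)$ table and a fresh copy of $V/\sqrt n$. The *plug-in $p$-value* $P$ is the probability, given $Y$, that
$$\sum_{ij}\frac{X_{ij}^2}{\hat\theta_{ij}}-\sum_i\frac{X_{i\bullet}^2}{\hat\theta_{i\bullet}}-\sum_j\frac{X_{\bullet j}^2}{\hat\theta_{\bullet j}}+X_{\bullet\bullet}^2\tag{1}$$
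is at least the chosen statistic. We set $P=1$ where this is undefined.

### 2.2 Review of Differential Privacy

An algorithm is $\epsilon$-differentially private if changing one record multiplies the probability of any set of outputs by at most $e^\epsilon$. We consider noise
$$V_k=bU_k+\sigma N_k,\qquad b,\sigma\ge0,$$
where the $U_k$ have density $e^{-|u|}/2$, the $N_k$ are standard normal, and all are independent of each other and of $T$. The choice $b=2/\epsilon$, $\sigma=0$ is the $\epsilon$-differentially private Laplace mechanism. The choice $b=0$ is the Gaussian mechanism. Post-processing $Y$ preserves its privacy guarantee.

## 3 Related Work

The closest work is that of Wang, Lee and Kifer (2015). Gaboardi et al. (2016) gave related tests, and Kifer and Rogers (2017) designed statistics with chi-squared limits under Gaussian noise. Later procedures for noisy tables include those of Kim et al. (2022), Jung and Kwak (2024), and Shoham and Ligett (2026). When the margins are unknown, all of these are calibrated by a limit theorem or a bootstrap.

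Finite-sample guarantees are known in three settings.

- Without nuisance parameters, the null law can be simulated or computed. This covers goodness of fit and the binomial tests of Awan and Slavković (2018).
- With nuisance parameters, one can maximize a $p$-value over them (Berger and Boos, 1994; Awan and Wang, 2023). This bounds the level from above, and the test is in general conservative. For randomized experiments with binary outcomes, arXiv:2511.20884 calibrates a test based on the posterior of the confidential Fisher $p$-value.
- The private permutation tests of Kim and Schrab (2023) are valid for every $n$. They must be run on the confidential records and spend their own privacy budget.

We know of no earlier nontrivial exact $p$-value for independence that uses only the noisy table.

Our construction draws on several existing ideas. Wijsman (1958) built tests of constant null rejection probability in exponential families by applying a differential operator to a free function; see also Linnik (1968) and, for multinomial models, McCormack (2025). A Laplace-noised table does not form such a family, and its limit law is not Gaussian. Our operator is nonlocal, and combines an integration by parts for the noise with the $2\times2$ moves of Diaconis and Sturmfels (1998). To choose the free function we solve a Stein equation by the semigroup method of Barbour (1990) and Götze (1991), which Arras and Houdré (2019) extended to self-decomposable laws.

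## 4 Private Hypothesis Testing

### 4.1 The Finite-Sample Regime

We take no limits. Put
$$s=\sqrt{n+\sigma^2},\qquad h=s/n,\qquad \Lambda=\log(e+1/h),\qquad\beta=b/s,$$
and let $\kappa\ge\beta$. The regime of Wang, Lee and Kifer has $\sigma=0$ and $\beta$ constant, so that $h=n^{-1/2}$.

### 4.2 Relations between Noisy and True Counts

For a Schwartz function $w$ on $\mathbb R^d$, define
$$\mathcal B_kw(y)=y_k\,w(y-e_k)-\sigma^2\partial_kw(y-e_k)-2b\,\mathbb E\big[\operatorname{sign}(U_k)\,w(y-e_k+bU_ke_k)\big].$$
These operators act on different variables, so they commute. Let $g(y)\in\mathbb R^\nu$ be the vector of minors
$$g_{ij}(y)=y_{ij}y_{rc}-y_{ic}y_{rj},\qquad i<r,\ j<c.$$
For $w$ with values in $\mathbb R^\nu$, substitute the operators into the minors:
$$\mathcal Aw=\frac1{ns}\sum_{i<r,\,j<c}(\mathcal B_{ij}\mathcal B_{rc}-\mathcal B_{ic}\mathcal B_{rj})\,w_{ij}.$$

**Lemma 1.** *If $T$ is hypergeometric, with any margins, then $\mathbb E\,\mathcal Aw(Y)=0$ for every Schwartz function $w$.*

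Thus $\alpha+\mathcal Aw(Y)$ has null mean exactly $\alpha$. The difficulty is to choose $w$ so that this quantity is a probability for *every* $y$ and is also close to the plug-in test.

### 4.3 The Exact Distributions

**Theorem 1 (Independence testing).** *There is an absolute constant $C_1$ with the following property. For all $n,r,c,b,\sigma$, every integer $m\ge2$ and every $\delta\in(0,1/d]$, Algorithm 1 computes from $Y$ a $p$-value $P^*$ such that:*

*(a) $P^*$ is exact.*

*(b) For every $\theta$ with all entries at least $\delta$, null or not, and for either statistic,*
$$\Pr\nolimits_\theta\big(\lceil mP^*\rceil\ne\lceil mP\rceil\big)\le\Big(\frac{1+\kappa}{\delta}\Big)^{C_1}m\log^2(2m)\,h\Lambda^2 .$$

Part (a) places no condition on $\theta$. To read part (b), take $m=1000$ and the regime of Wang, Lee and Kifer. The two $p$-values then agree to three decimals except with probability $O(n^{-1/2}\log^2n)$, and the same bound applies to the difference between their power functions. Letting $m$ grow recovers the asymptotic uniformity of $P$. The bound still vanishes when $\delta=n^{-\gamma}$ for a small absolute $\gamma>0$, so the table may grow with $n$.

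Exactness also survives aggregation. Under the null hypothesis, disjoint subtables are independent and hypergeometric given their own margins. Part (a) holds whatever value of $n$ the algorithm is given. The subtables therefore yield *independent* uniform $p$-values, and any number of them can be combined without calibration error.

The rate in (b) cannot be improved by more than the logarithms.

**Theorem 2 (Lower bound).** *Let $r=c=2$ and $\sigma=0$, and fix $b>0$ and $\alpha\in(0,1)$. Fix a positive null table $\theta$ with $\theta_{\bullet1}$ irrational, and let $P$ be based on $\chi^2$. There is $c_0>0$ such that the following holds for all large $n$. Every randomized test based on $Y$ that rejects with probability exactly $\alpha$ under all null tables disagrees with the test "$P\le\alpha$" with probability at least $c_0n^{-1/2}$ under $\theta$.*

We can also allow Laplace noise much larger than $\sqrt n$.

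**Theorem 3 (All privacy levels).** *There are absolute constants $C_2,\gamma>0$ with the following property. For the Laplace mechanism with any $\epsilon>0$, and any $n,r,c$ and $\delta\in(0,1/d]$, there is an exact $P^*$ such that*
$$\mathbb E_\theta|P^*-P|\le\delta^{-C_2}\Big(\frac1{\sqrt n}+\frac2{n\epsilon}\Big)^{\gamma}$$
*for every $\theta$ with all entries at least $\delta$, and for either statistic.*

An $\epsilon$-differentially private test of level $\alpha$ accepts with probability at least $(1-\alpha)e^{-n\epsilon}$ under every alternative. So no consistent test exists unless $n\epsilon\to\infty$.

### 4.4 p-Value Algorithms

**The reference law.** Let $K=[\delta^2/2,4]^d$. For $x\in K$ put $p_i=x_{i\bullet}/x_{\bullet\bullet}$ and $q_j=x_{rj}/x_{r\bullet}$. For $z\in\mathbb R^\nu$, let $\bar z$ be the table obtained by appending a zero row and a zero column. Define
$$L_xz=x_{rc}^{-1}(I-p\mathbf 1^\top)\,\bar z\,(I-\mathbf 1q^\top),\qquad \|z\|_x^2=z^\top A(x)z=\sum_{ij}\frac{x_{\bullet\bullet}(L_xz)_{ij}^2}{x_{i\bullet}x_{\bullet j}} .$$

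Let $J=J(x)$ be the Jacobian of $g$, with columns $J_k$. Put $\omega_k=(nx_k+\sigma^2)/s^2$ and $\Gamma=(J\operatorname{diag}(\omega)J^\top)^{1/2}$. Let $G\sim N(0,I_\nu)$ be independent of a fresh Laplace vector $U$. For $t\in[0,1]$, obtain $U^{(t)}$ from $U$ by setting each entry to zero independently with probability $t^2$. Define
$$Z_{x,t}=\sqrt{1-t^2}\,\Gamma G+\beta JU^{(t)},\qquad Z_x=Z_{x,0},$$
$$F(\rho,x)=\Pr(\|Z_x\|_x\ge\rho),\qquad \Pi(z,x)=F(\|z\|_x,x).$$
Finally put $z(y)=g(y)/(ns)$ and $Q(y)=\Pi(z(y),y/n)$. We will see that $Q(Y)$ is very close to $P$.

**Smoothed bins.** Let $I_j=((j-1)/m,\,j/m]$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$, supported in $[-3/4,3/4]$, whose integer translates sum to one. For $\lambda\in\{1,\frac12,\frac14,\dots\}$ and $u,v\in[0,1]$, put $\vartheta_i(v)=\vartheta(v/\lambda-i)$ and
$$S_\lambda(u,v)=\sum_{i=0}^{1/\lambda}\frac{\vartheta_i(u)\vartheta_i(v)}{\int_0^1\vartheta_i},\qquad\Psi_{j,\lambda}(v)=\int_{I_j}S_\lambda(u,v)\,du .$$
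Then $\sum_j\Psi_{j,\lambda}=1$ and $\int_0^1\Psi_{j,\lambda}=1/m$.

**The free functions.** Let $\zeta:\mathbb R^d\to[0,1]$ be a product of smooth one-dimensional cutoffs with transitions of width $\delta/4$. Choose it to equal one on $[\delta/2,2]^d$ and to be supported inside $K$. With $\varphi=\Psi_{j,\lambda}\circ\Pi$, and $\nabla$ denoting the gradient in the first argument, put
$$f(z,x)=\int_0^1\mathbb E\,\nabla\varphi(tz+Z_{x,t},x)\,dt,\qquad w_{j,\lambda}(y)=\zeta(y/n)\,f(z(y),y/n).\tag{2}$$

**Algorithm 1 (Exact test of independence).** Here $C_0$ is a sufficiently large fixed power of $(1+\kappa)/\delta$.

1. Let $\tau$ be the smallest integer power of two with $\tau\ge C_0h$, and put $a_*=m\tau\Lambda^2$. If $a_*>1/4$, return a uniform random number.
2. Put $a_\lambda=(\tau/\lambda+m\tau)/8$ for $\lambda=2\tau,4\tau,\dots,1$. Choose $a_\tau$ so that $a_*+\sum_{\lambda\ge\tau}a_\lambda=1$.
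3. For $j=1,\dots,m$, compute $\pi_j=\frac1m+\sum_{\lambda\ge\tau}a_\lambda\,\mathcal Aw_{j,\lambda}(Y)$.
4. Draw $j$ with probability $\pi_j$, and return a uniform point $P^*$ of $I_j$.

Appendix B shows that $(\pi_j)$ is always a probability vector. The algorithm reads only $Y$ and public parameters, so it inherits the privacy guarantee of $Y$.

## 5 Conclusions

A table released by the Laplace or Gaussian mechanism supports an exact conditional test of independence that is asymptotically equivalent to the plug-in test.

The result has limits. The $p$-value is randomized, and the noise must be Laplace, Gaussian or a sum of the two, whereas the limit theorem of Wang, Lee and Kifer allows any centred noise of finite variance. We have not optimized the constants or run experiments, and for small samples Step 1 returns an uninformative value. The weights $\pi_j$ are integrals, and numerical error in them would carry over to the level. A practical implementation, and the largest table size for which the equivalence holds, remain open.

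## Appendix A. Proof of Lemma 1

The convolution of $\operatorname{sign}(u)e^{-|u|}/2$ with $e^{-|u|}/2$ is $ue^{-|u|}/4$. Together with Gaussian integration by parts, this gives, for an independent Laplace variable $U'$,
$$\mathbb E[V_kw(t+V)]=\sigma^2\,\mathbb E\,\partial_kw(t+V)+2b\,\mathbb E[\operatorname{sign}(U')w(t+V+bU'e_k)].$$
Hence $\mathbb E\,\mathcal B_kw(t+V)=t_k\,\mathbb Ew(t-e_k+V)$ for every $t\in\mathbb R^d$. The operator $\mathcal B_l$ preserves Schwartz functions, so for $k\neq l$,
$$\mathbb E\,\mathcal B_k\mathcal B_lw(t+V)=t_kt_l\,\mathbb Ew(t-e_k-e_l+V).$$

Divide by the product of the factorials of the entries of $t$, and sum over the tables with the given margins. For $\{k,l\}=\{ij,rc\}$ the result is
$$\sum_{t'}\frac{\mathbb Ew(t'+V)}{\prod_k t'_k!},$$
where $t'$ runs over the nonnegative integer tables whose margins are smaller by one in rows $i,r$ and in columns $j,c$. The pair $\{ic,rj\}$ gives the same sum, so the two terms of each minor cancel. ∎

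## Appendix B. Proof of Theorem 1

In this appendix, $C$ and the constants in $\lesssim$ and $O(\cdot)$ are at most fixed powers of $(1+\kappa)/\delta$. This absorbs powers of $d\le1/\delta$. The constants in Lemmas 2–5 do not depend on $C_0$.

If the algorithm stops in Step 1, then (a) is clear and the bound in (b) exceeds one. We therefore assume $a_*\le1/4$, which gives $h\Lambda^2\le1$. Note also that $1/s\le h$.

**Lemma 2.** *On $K$, the matrices $A$ and $\Gamma$ have eigenvalues in $[1/C,C]$ and derivatives of each fixed order $O(1)$. If $x=Y/n\in K$, then $\chi^2=(s^2/n)\|z(Y)\|_x^2$. If $\hat\theta\in K$, then (1) is distributed as $(s^2/n)\|Z_{\hat\theta}\|_{\hat\theta}^2$.*

*Proof.* The matrix $J$ contains the block $x_{rc}I_\nu$, and
$$\bar z=x_{rc}(I-pe_r^\top/p_r)(L_xz)(I-e_cq^\top/q_c).$$
These facts give the lower bounds on the eigenvalues. The upper bounds and derivative bounds follow from the defining formulas.

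Let $R(x)=(I-p\mathbf 1^\top)x$ be the table of residuals. We have $x(I-e_cq^\top/q_c)=\overline{g(x)}/x_{rc}$ and $R(x)\mathbf 1=0$. Hence
$$L_xg(x)=R(x)(I-e_cq^\top/q_c)(I-\mathbf 1q^\top)=R(x)(I-\mathbf 1q^\top)=R(x).$$
So $\chi^2=n\|g(x)\|_x^2$, and $g(x)=hz(Y)$.

Since $g(\hat\theta)=0$, differentiating $R(x)=L_xg(x)$ at $\hat\theta$ gives
$$(L_{\hat\theta}JX)_{ij}=X_{ij}-\hat\theta_{i\bullet}X_{\bullet j}-X_{i\bullet}\hat\theta_{\bullet j}+\hat\theta_{ij}X_{\bullet\bullet}.$$
Expanding the squares shows that $\|JX\|^2_{\hat\theta}$ equals (1). Finally $J\hat\theta=2g(\hat\theta)=0$, so $JX$ has the law of $(s/\sqrt n)Z_{\hat\theta}$. ∎

**Lemma 3.** *For $x\in K$:*

*(i) $F$ and its derivatives in $(\rho,x)$ up to order three are $O(e^{-\rho/C})$.*

*(ii) $|\partial_\rho F|\gtrsim F(1-F)/\log(2/F)$.*

*(iii) $|\partial_x\Pi|\lesssim\Lambda|\nabla\Pi|+h\Lambda^2$ for $z\neq0$.*

*Proof.* (i) Let $\psi$ be a smooth, rapidly decreasing function on $\mathbb R^\nu$, and let $1\le i\le\nu$. For a unit vector $e$, integrating $i$ times from infinity gives $|\psi(\rho e)|\le\int_\rho^\infty t^{i-1}|\nabla^i\psi(te)|\,dt$. Therefore
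$$\rho^{\nu-i}\int_{|e|=1}|\psi(\rho e)|\,de\le\int_{|z|\ge\rho}|\nabla^i\psi|\,dz.\tag{3}$$

Now let $\psi$ be the density of $A^{1/2}Z_x$. It is a mixture over $U$ of nondegenerate Gaussian densities, and a derivative in $(z,x)$ multiplies each of them by a polynomial in $(G,U)$. By Cauchy–Schwarz and the exponential tails of $(G,U)$, each derivative of fixed order has absolute integral $O(e^{-\rho/C})$ over $|z|\ge\rho$. This handles $F$ and its $x$-derivatives. For the other derivatives, differentiate $-\partial_\rho F=\rho^{\nu-1}\int\psi(\rho e)\,de$ and apply (3) to each term.

(ii) The law of $Z_x$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $1-F$ is log-concave in $\rho$. Choose $\rho'$ with $F(\rho')=F(\rho)/2$. By (i), $\rho'\lesssim\log(2/F(\rho))$. Concavity gives
$$\frac{|\partial_\rho F(\rho)|}{1-F(\rho)}\ge\frac{\log(1-F(\rho'))-\log(1-F(\rho))}{\rho'-\rho}\ge\frac{F(\rho)}{2\rho'}.$$

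(iii) Let $x'\in K$ differ from $x$ by $h$ in one coordinate. With the same $(G,U)$, the variables $\|Z_x\|_x$ and $\|Z_{x'}\|_{x'}$ differ by at most $Ch\Lambda$, except with probability $h^2$. Hence
$$F(\rho+Ch\Lambda,x)-h^2\le F(\rho,x')\le F((\rho-Ch\Lambda)_+,x)+h^2.$$
Taylor expansion of the three terms, using (i), gives $|\partial_xF|\lesssim\Lambda|\partial_\rho F|+h\Lambda^2$.

The remaining part of $\partial_x\Pi$ is $O(|z||\partial_\rho F|)$. This is $O(\Lambda|\partial_\rho F|)$ if $|z|\le C\Lambda$, and $O(h)$ otherwise. Since $|\partial_\rho F|\lesssim|\nabla\Pi|$, the claim follows. ∎

By (i), $\Pi$ is $C$-Lipschitz on $\mathbb R^\nu\times K$, and $|z||\nabla\Pi|\lesssim1$.

Now fix $j$ and a scale $\lambda\in[h,1]$. Write $\Psi=\Psi_{j,\lambda}$, and let $\varphi$ and $f$ be as in (2). The function $\Psi$ has derivatives $\Psi^{(l)}=O(\lambda^{-l})$. It is constant within $\lambda/4$ of $0$ and of $1$. It equals the indicator of $I_j$ at distance more than $2\lambda$ from the set $\partial I_j$ of endpoints. In particular $\int|\Psi'|\lesssim1$. Put
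$$D(z,x)=\lambda+\operatorname{dist}(\Pi(z,x),\partial I_j).$$

**Lemma 4.** *For $x\in K$ and all $z$,*
$$z\cdot f-\sum_k\omega_k(J_k\cdot\nabla)(J_k\cdot f)-2\beta\sum_k\mathbb E\big[\operatorname{sign}(U_k)\,J_k\cdot f(z+\beta U_kJ_k,x)\big]=\varphi-\frac1m.\tag{4}$$
*Moreover,*
$$|f|\lesssim1,\quad|\nabla f|\lesssim\Lambda,\quad|\nabla^2f|\lesssim\frac1D,\quad|\partial_xf|\lesssim\Lambda^2,\quad|\nabla\partial_xf|\lesssim\frac\Lambda h,\quad|\partial_x^2f|\lesssim\frac1{h^2}.$$

*Proof.* The function $\varphi$ is constant for $|z|\le\lambda/C$. Elsewhere, by Lemma 3(i), derivatives of $\Pi$ of order $l\in\{1,2,3\}$ are $O(\lambda^{1-l})$. So $\varphi$ is smooth, and its derivatives in $(z,x)$ of order $l\le3$ are $O(\lambda^{-l})$.

*The equation.* Let $\hat\psi$ be the characteristic function of $Z_x$. With $\xi_k=J_k\cdot\xi$,
$$\hat\psi(\xi)=\prod_k\frac{e^{-\omega_k\xi_k^2/2}}{1+\beta^2\xi_k^2}.$$
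The characteristic function of $Z_{x,t}$ is $\hat\psi(\xi)/\hat\psi(t\xi)$.

First replace $\varphi$ by $e^{i\xi\cdot z}$ in (2). Using $\mathbb E[\operatorname{sign}(U_k)e^{iaU_k}]=ia/(1+a^2)$, the left side of (4) becomes
$$\int_0^1\Big(i\xi\cdot z+\sum_kt\omega_k\xi_k^2+\sum_k\frac{2\beta^2t\xi_k^2}{1+\beta^2t^2\xi_k^2}\Big)e^{it\xi\cdot z}\frac{\hat\psi(\xi)}{\hat\psi(t\xi)}\,dt .$$
The integrand is the $t$-derivative of $e^{it\xi\cdot z}\hat\psi(\xi)/\hat\psi(t\xi)$, so the integral equals $e^{i\xi\cdot z}-\hat\psi(\xi)$.

The actual $\varphi(\cdot,x)$ is a constant plus a smooth compactly supported function. By Fourier inversion, the left side of (4) is $\varphi-\mathbb E\varphi(Z_x,x)$. As $\Pi(Z_x,x)$ is uniform, this expectation is $1/m$.

*Basic bounds.* Put $\eta=\sqrt{1-t^2}$ and $\Xi=tz+Z_{x,t}$. Integration by parts in $G$ gives, for $0\le i\le l\le3$,
$$\mathbb E\nabla^l\varphi(\Xi,x)=\eta^{-i}\,\mathbb E\big[H_i\otimes\nabla^{l-i}\varphi(\Xi,x)\big].\tag{5}$$
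Here $H_i$ is a polynomial of degree $i$ in $G$ whose coefficients, and their $x$-derivatives, are $O(1)$. Thus (5) is $O((\lambda+\eta)^{-l})$. We also have
$$\int_0^1\frac{dt}\eta\lesssim1,\qquad\int_0^1\frac{dt}{\eta(\lambda+\eta)}\lesssim\Lambda,\qquad\int_0^1\frac{dt}{(\lambda+\eta)^3}\lesssim\frac1\lambda.\tag{6}$$
These give $|f|\lesssim1$, $|\nabla f|\lesssim\Lambda$ and $|\nabla^2f|\lesssim1/\lambda$.

Each $x$-derivative of the right side of (5) costs a further factor $O(1/\lambda)$. Hence $|\nabla\partial_xf|\lesssim\Lambda/\lambda$ and $|\partial_x^2f|\lesssim\lambda^{-2}$, which suffice because $\lambda\ge h$.

*The bound on $\nabla^2f$.* We may assume $D=D(z,x)>8\lambda$. Then $\varphi(\Xi,x)=\varphi(z,x)$ unless $|\Pi(\Xi,x)-\Pi(z,x)|>D/2$. Also
$$|\Pi(\Xi,x)-\Pi(z,x)|\lesssim\eta^2+|Z_{x,t}|,\qquad\mathbb E\big[|H_3||Z_{x,t}|^2\big]\lesssim\eta^2 .$$
Take $i=l=3$ in (5), subtract the constant $\varphi(z,x)$, and apply Chebyshev's inequality. This gives
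$$|\mathbb E\nabla^3\varphi(\Xi,x)|\lesssim\eta^{-3}\min(1,\eta^2/D^2).$$
The integral of the right side over $t$ is $O(1/D)$.

*The bound on $\partial_xf$.* Lemma 3(iii) gives $|\partial_x\varphi|\lesssim\Lambda|\nabla\varphi|+\Lambda^2$. Differentiating (5) with $i=l=1$, we get
$$|\partial_x\mathbb E\nabla\varphi(\Xi,x)|\lesssim\eta^{-1}\Big(\Lambda^2+\Lambda\,\mathbb E\big[(1+|U|)(1+|G|)^2|\nabla\varphi(\Xi,x)|\big]\Big).$$
The last expectation is $O(1/\lambda)$. We claim that it is also $O(1/\eta)$.

The function $\Pi(\cdot,x)$ is unimodal on every line, so $\varphi(\cdot,x)$ has total variation at most $2\int|\Psi'|\lesssim1$ on every line. Bound $|\nabla\varphi(\Xi,x)|$ by $C\eta^{-1}\sum_i|\partial_{G_i}\varphi(\Xi,x)|$, and integrate the $i$th term over $G_i$ first. The normal density of $G_i$ times $(1+|G_i|)^2$ is bounded, so the claim follows. Now (6) gives $|\partial_xf|\lesssim\Lambda^2$. ∎

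In the next lemma $x=y/n$, and $D$ is evaluated at $(z(y),x)$. Products with $\zeta(x)$ are zero for $x\notin K$.

**Lemma 5.** *For every $y\in\mathbb R^d$,*
$$\mathcal Aw_{j,\lambda}(y)=\zeta(x)\Big(\Psi(Q(y))-\frac1m\Big)+O(hM(y)),\qquad M(y)=\frac{\zeta(x)}{D}+\Lambda^2 .$$

*Proof.* Write $W=\zeta f$ and $w=w_{j,\lambda}$. Since $\partial_kz(y)=J_k(x)/s$, the chain rule and Lemma 4 give
$$\partial_kw=s^{-1}(J_k\cdot\nabla)W+O(\Lambda^2/n),\qquad|\partial w|\lesssim\Lambda/s,\qquad|\partial^2w|\lesssim M/s^2.\tag{7}$$

If $|y'-y|\le2$, then $M(y')\lesssim M(y)$. Indeed, $\zeta$ changes by $O(1/n)$, and $1/(nD)\le1$. When both points lie in $nK$, the function $Q$ changes by $O(1/s)=O(\lambda)$, so the two values of $D$ are comparable.

Write $\mathcal B_k=y_k-\mathcal D_k$ and $\mathcal D_k=\mathcal D_k'+\mathcal D_k''$, where
$$\mathcal D_k'w=y_k\big(w(y)-w(y-e_k)\big)+\sigma^2\partial_kw(y-e_k),$$
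$$\mathcal D_k''w=2b\,\mathbb E\big[\operatorname{sign}(U_k)\,w(y+(bU_k-1)e_k)\big].$$
No monomial of $g$ repeats a variable. Therefore
$$\mathcal Aw=z(y)\cdot w-\frac1s\sum_kJ_k(x)\cdot\mathcal D_kw+\frac1{ns}\sum_{ij}g_{ij}(\mathcal D)w_{ij}.\tag{8}$$
For the same reason, $J_k$ does not depend on $x_k$, and $z(y+ae_k)=z(y)+aJ_k/s$ exactly.

The function $w$ vanishes on the whole line $y+\mathbb Re_k$ unless the other coordinates of $x$ lie in $[0,4]$. So $J_k=O(1)$ in every nonzero term below. Similarly, $|y_k|+\sigma^2\lesssim s^2$ in every nonzero term involving $\mathcal D_k'$.

Taylor's formula and (7) give
$$s^{-1}\mathcal D'_kw=s^{-1}(y_k+\sigma^2)\partial_kw+O(M/s)=\omega_k(J_k\cdot\nabla)W+O(hM).$$
Next,
$$w(y+(bU_k-1)e_k)=W\big(z+\beta U_kJ_k-J_k/s,\ x+(bU_k-1)e_k/n\big).$$
The bounds $|\nabla W|\lesssim\Lambda$ and $|\partial_xW|\lesssim\Lambda^2$ hold everywhere. Hence
$$s^{-1}\mathcal D_k''w=2\beta\,\mathbb E[\operatorname{sign}(U_k)W(z+\beta U_kJ_k,x)]+O(h\Lambda^2).$$
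By (4), the first two terms of (8) therefore equal $\zeta(\varphi-1/m)+O(hM)$.

For the last term, let $k\ne l$. By (7),
$$|\mathcal D_k'\mathcal D_l'w|\lesssim s^2M,\qquad|\mathcal D_k''\mathcal D_l'w|\lesssim bs\Lambda,\qquad|\mathcal D_k''\mathcal D_l''w|\lesssim b^2.$$
Since $b\le\kappa s$, the last term of (8) is $O(s^2M/(ns))=O(hM)$. ∎

**Proof of part (a).** There are at most $2\Lambda$ scales $\lambda>\tau$. Their weights, together with $a_*$, sum to at most $\frac18+\frac1{16}+\frac14$. So $a_\tau\ge1/2$, and $a_\lambda\ge\tau(1+m\lambda)/(8\lambda)$ at every scale.

Put
$$\bar\Psi_j=\frac{a_*}m+\sum_\lambda a_\lambda\Psi_{j,\lambda},\qquad D_j(v)=\tau+\operatorname{dist}(v,I_j).$$
We claim that, with an absolute constant,
$$\bar\Psi_j(v)\gtrsim\tau\big(1/D_j(v)+\Lambda^2\big).\tag{9}$$

For each $v$, some $\vartheta_i(v)$ is at least $1/2$. Hence there is an absolute $c_1\in(0,1]$ such that $S_\lambda(u,v)\ge1/(8\lambda)$ when $|u-v|\le c_1\lambda$.

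If $D_j>c_1/2$, the term $a_*/m=\tau\Lambda^2$ already gives (9). Otherwise, take the smallest scale $\lambda\ge2D_j/c_1$. The part of $I_j$ within $c_1\lambda$ of $v$ has length at least $\min(1/m,c_1\lambda/2)$. Thus
$$a_\lambda\Psi_{j,\lambda}(v)\gtrsim\frac\tau\lambda(1+m\lambda)\min\Big(\frac1{m\lambda},1\Big)\ge\frac\tau\lambda\gtrsim\frac\tau{D_j},$$
which proves (9).

Put $\bar\pi_j=\zeta\bar\Psi_j(Q)+(1-\zeta)/m$. By (9), the inequality $1/m\ge\tau\Lambda^2$, and Lemma 5,
$$\bar\pi_j\gtrsim\tau\Big(\frac\zeta{D_j(Q)}+\Lambda^2\Big),\qquad|\pi_j-\bar\pi_j|\lesssim h\Big(\frac\zeta{D_j(Q)}+\Lambda^2\Big).$$
Since $\tau\ge C_0h$, a sufficiently large $C_0$ gives
$$\tfrac12\bar\pi_j\le\pi_j\le\tfrac32\bar\pi_j\qquad\text{for every }y.\tag{10}$$

The construction (2) is linear in $\Psi$ and sends constants to zero. So $\sum_jw_{j,\lambda}=0$ and $\sum_j\pi_j=1$. Thus $(\pi_j)$ is a probability vector. By Lemma 1, $\mathbb E\pi_j=1/m$ for every hypergeometric $T$, so $P^*$ is uniform. ∎

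**Proof of part (b).** By Hoeffding's inequality and the tails of the noise, the event $\mathcal E=\{|Y-n\theta|\le Cs\Lambda\}$ has probability at least $1-h$. We may assume $h\Lambda\le1/C'$ for a suitably large constant $C'$, since otherwise the claim is trivial. On $\mathcal E$ we then have $\zeta(x)=1$ and $\hat\theta\in K$, where $x=Y/n$. Write $z=z(Y)$.

*Step 1: $P=Q+O(h\Lambda)$ on $\mathcal E$.* For $\chi^2$, Lemma 2 gives $P=F(\|z\|_x,\hat\theta)$. We have $x-x_{\bullet\bullet}\hat\theta=R(x)=O(h|z|)$, so $|x-\hat\theta|\lesssim h|z|+h\Lambda$. Now apply Lemma 3(i).

For $LR$, Taylor's formula and $\sum_kY_k=\sum_kE_k$ give
$$LR=\sum_k(Y_k-E_k)^2\int_0^1\frac{2(1-t)\,dt}{E_k+t(Y_k-E_k)}.\tag{11}$$
So $\sqrt{nLR}/s$ is comparable to $|z|$ and equals $\|z\|_x+O(h|z|^2)$. By Lemma 3(i), this changes $P$ by $O(h)$.

*Step 2: anti-concentration.* Let $\mathcal G=\{1/m,\dots,(m-1)/m\}$ and $\ell=m\log^2(2m)$. We claim that for $t\ge0$,
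$$\Pr\big(\mathcal E,\ \operatorname{dist}(Q,\mathcal G)\le t\big)\lesssim\ell\,(t+h\Lambda^2).\tag{12}$$

Put $z^\circ=z(n\theta)+J(\theta)(Y-n\theta)/s$. As $g$ is quadratic and $\Pi$ is Lipschitz, $Q=\Pi(z^\circ,\theta)+O(h\Lambda^2)$ on $\mathcal E$. Given $V$, the condition $\Pi(z^\circ,\theta)\ge u$ confines $T$ to a convex set.

We use the theorem of Bentkus (2003). For i.i.d. centred vectors $X_i\in\mathbb R^k$ with identity covariance, the normal approximation to $n^{-1/2}\sum X_i$ has error at most $400k^{1/4}\mathbb E|X_1|^3/\sqrt n$ on convex sets. Applied with $k=d-1$, it lets us replace $T$ by a Gaussian table with the same mean and covariance, at cost $O(h)$ for each point of $\mathcal G$.

The Gaussian part of $z^\circ$ then has covariance $\gtrsim I_\nu$. To see this, let $\xi=J^\top e$ for a unit vector $e$. Then $|\xi|\ge\delta$ and $\sum_j\theta_{rj}\xi_{1j}=0$. So $\xi$ is at distance $\gtrsim1$ from the constant tables, and its variance under $\theta$ is $\gtrsim1$.

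By (3) with $i=1$, the density of $\|z^\circ\|_\theta$ is now $O(1)$. By Lemma 3(ii), the density of $\Pi(z^\circ,\theta)$ at $u\ge1/(2m)$ is $O\big(\log(2m)/(u(1-u))\big)$. Summing over $\mathcal G$ shows that this variable lies within $t\le1/(2m)$ of $\mathcal G$ with probability $O(\ell t)$. For larger $t$ the same bound is trivial. This proves (12).

*Step 3: conclusion.* By Step 1 and (12), $\lceil mP\rceil\ne\lceil mQ\rceil$ has probability $O(\ell h\Lambda^2)$. By (10),
$$\Pr\big(\mathcal E,\ \lceil mP^*\rceil\ne\lceil mQ\rceil\big)\le\frac32\Big(a_*+\sum_\lambda a_\lambda\Pr\big(\mathcal E,\ \operatorname{dist}(Q,\mathcal G)\le2\lambda\big)\Big).$$
At every scale $a_\lambda\le\tau/\lambda+m\tau$. Using (12) for the first summand and the trivial bound for the second, the right side is
$$\lesssim m\tau\Lambda^2+\sum_\lambda\Big(\frac\tau\lambda\,\ell\,(\lambda+h\Lambda^2)+m\tau\Big)\lesssim\ell h\Lambda^2 .\qquad∎$$

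## Appendix C. Proof of Theorem 2

Constants here may depend on $\theta$, $b$ and $\alpha$.

Under the null hypothesis, $M=(T_{1\bullet},T_{\bullet1})$ is a pair of independent binomial variables, and it is complete and sufficient. A test as in the theorem therefore rejects with conditional probability $\alpha$ given $M$. Its probability of disagreement is at least
$$\mathbb E\,\big|\Pr(P>\alpha\mid M)-(1-\alpha)\big|.\tag{13}$$

Put
$$\mu=\frac{M_1M_2}n,\qquad\varsigma^2=\frac{M_1(n-M_1)M_2(n-M_2)}{n^3},\qquad\xi=J(\theta)V.$$
Let $\phi$ be the standard normal density and $\rho$ its $1-\alpha/2$ quantile. Outside an event of probability $o(1/n)$, we have $|T-n\theta|\le\sqrt n\log n$ and $|V|\le\log^2n$. There, since $g(T)=n(T_{11}-\mu)$,
$$\chi^2=\frac{Y_{\bullet\bullet}\,g(Y)^2}{Y_{1\bullet}Y_{2\bullet}Y_{\bullet1}Y_{\bullet2}}=\frac{(T_{11}-\mu+\xi+o(1))^2}{\varsigma^2}\Big(1+O\Big(\frac{\log^2n}n\Big)\Big).$$

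The variable (1) is the square of a sum of two independent terms: a standard normal variable, and a centred variable of variance $O(1/n)$. Its critical value is therefore $(\rho+O(1/n))^2$. Consequently the event $P>\alpha$ is sandwiched between the two events
$$|T_{11}-\mu+\xi|<\rho\varsigma\pm o(1),$$
where the $o(1)$ term is deterministic.

For $u=(t-\mu)/\varsigma$ with $|u|\le\rho+1$, Stirling's formula gives
$$\Pr(T_{11}=t\mid M)=\varsigma^{-1}\phi(u)\big(1+\varsigma^{-1}k(u)+O(1/n)\big),$$
where $k$ is an odd cubic with bounded coefficients. Suppose that one of the two sandwiching intervals contains $N$ integers. By the midpoint rule, its conditional probability is
$$1-\alpha+\phi(\rho)\,\frac{N-2\rho\varsigma}\varsigma+O\Big(\frac{\log^4n}n\Big).$$

Define
$$\Delta(\mu,v)=\mathbb E\,\#\{t\in\mathbb Z:|t-\mu+\xi|<v\}-2v.$$
Since $\xi$ has a density, $\Delta$ is continuous and has period one in each argument. Averaging over $V$ shows that (13) equals
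$$\phi(\rho)\,\mathbb E|\Delta(\mu,\rho\varsigma)|/\varsigma_0+o(n^{-1/2}),\qquad\varsigma_0^2=n\theta_{1\bullet}\theta_{2\bullet}\theta_{\bullet1}\theta_{\bullet2}.$$

Consider any subsequential weak limit of $(\mu,\rho\varsigma)$ modulo one. Replacing $M_1$ by $M_1+1$ changes the law of $M$ by $o(1)$ in total variation, and shifts this pair by $(\theta_{\bullet1},0)+o_P(1)$. The limit is thus invariant under an irrational rotation of its first coordinate. So that coordinate is uniform and independent of the second.

The second coordinate has a density. Indeed, $\theta_{\bullet1}\ne1/2$, so by the delta method $\varsigma-\varsigma_0$ has a nondegenerate normal limit. Finally,
$$\int_0^1|\Delta(\mu,v)|\,d\mu\ge\Big|\int_0^1\Delta(\mu,v)e^{-2\pi i\mu}d\mu\Big|=\frac{|\sin2\pi v|}\pi\,\mathbb Ee^{-2\pi i\xi},$$
and the characteristic function of $\xi$ is positive. Hence $\liminf\mathbb E|\Delta(\mu,\rho\varsigma)|>0$. ∎

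## Appendix D. Proof of Theorem 3

Constants here are fixed powers of $1/\delta$. Let $b=2/\epsilon$ and $h_0=n^{-1/2}+b/n$. We may assume $h_0\le1/C$, since otherwise a uniform random number satisfies the claim.

Put $\kappa=h_0^{-1/(4C_1)}$. Form $Y'$ by adding independent Gaussian noise with $\sigma=b/\kappa$ to $Y$. For this table $\beta\le\kappa$ and $h\le h_0$. Apply Theorem 1 to $Y'$ with $m=\lceil h_0^{-1/4}\rceil$. The resulting $P^*$ is exact. If $P'$ is the plug-in $p$-value of $Y'$, then
$$\mathbb E|P^*-P'|\lesssim1/m+\kappa^{C_1}h_0^{1/2}\lesssim h_0^{1/4}.$$

It remains to compare $P'$ with $P$. By Markov's inequality, $Y/n$, $Y'/n$ and their two estimates of $\theta$ all lie in $K$, except with probability $O(h_0)$. We work on this event.

Put $s_0=\sqrt{n+b^2}$ and $\Delta=|Y'-Y|/s_0$, so that $\mathbb E\Delta\lesssim1/\kappa$. Multiply the statistics and the reference variables (1) by $n/s_0^2$ and take square roots. This writes $P=\Pr(\xi\ge\rho)$ and $P'=\Pr(\xi'\ge\rho')$, conditionally on the tables. By Lemma 2 we may take
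$$\xi=\|J(\hat\theta)X\|_{\hat\theta},\qquad X_k=\Big(\sqrt{n\hat\theta_k}\,N_k+bU_k\Big)\Big/s_0,$$
with fresh $N$ and $U$.

By Lemma 2 and (11), both $\sqrt{\chi^2/n}$ and $\sqrt{LR/n}$ are $C$-Lipschitz functions of $x\in K$. Hence $|\rho-\rho'|\lesssim\Delta$. Using the same $N$ and $U$ for both reference variables gives $\mathbb E[|\xi-\xi'|\mid Y,Y']\lesssim\Delta+1/\kappa$.

Each $X_k$ has a Gaussian or a Laplace component of scale $\gtrsim1$, and $J$ contains the block $\hat\theta_{rc}I_\nu$. So the density $\psi$ of $A^{1/2}JX$ satisfies $\int|\nabla\psi|\lesssim1$. By (3), the density of $\xi$ is $O(1)$.

Markov's inequality now gives $|P-P'|\lesssim(\Delta+1/\kappa)^{1/2}$. Therefore
$$\mathbb E|P^*-P|\lesssim h_0^{1/4}+\kappa^{-1/2},$$
which is the claim with $\gamma=\min\{1/4,\,1/(8C_1)\}$. ∎
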